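# Sinkhorn distances on arbitrary graphs in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distances are computed on large data sets by choosing a dense kernel that can be applied quickly. The number of applications needed still grows polynomially with the inverse accuracy and the inverse regularization, while the algorithms that avoid this growth read every entry of the kernel. We remove both costs for the Green's function of a random walk on any directed graph with $m$ edges. For polynomially bounded parameters, we compute the Sinkhorn distance, the optimal coupling and the Schrödinger bridge to inverse-polynomial accuracy in time $m^{1+o(1)}$. The kernel may have exponentially small entries, and nothing is assumed about dimension, symmetry or expansion. The result covers convolutional Wasserstein distances on graphs. It also shows that a kernel that can be applied with $m$ subtraction-free linear operations can be scaled in time $m^{1+o(1)}$. The main new ingredient is a sparse trust region that controls all entries of the kernel without computing them.

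## 1 Introduction

Since the work of Cuturi (2013), large optimal transport problems have usually been solved with an entropic penalty. Given a nonnegative kernel $K\in\mathbb R^{n\times n}$ and probability vectors $p,q$, the task is to compute

$$
W:=\min_{P\in\mathcal M(p,q)}\ \sum_{ij}P_{ij}\log\frac{P_{ij}}{K_{ij}},\tag{1}
$$

where $\mathcal M(p,q)$ is the set of couplings of $p$ and $q$. When $K_{ij}=e^{-\eta C_{ij}}$, the number $W/\eta$ is the Sinkhorn distance for the cost $C$.

On massive data sets $K$ cannot be stored. Altschuler, Bach, Rudi and Niles-Weed (2019) showed how to proceed rigorously nonetheless. Problem (1) is stable under entrywise perturbations of $\log K$, so $K$ may be replaced by an approximation that can be applied in time $T_{\rm mult}\ll n^2$. Sinkhorn's algorithm then reaches marginal error $\varepsilon$ in time

$$
\tilde O\big((n+T_{\rm mult})\,\|\log K\|_\infty/\varepsilon\big).\tag{2}
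$$

They use a Nyström approximation of the Gaussian kernel, with a rank bound that is exponential in the intrinsic dimension of the data.

Another way to adapt to the geometry, due to Solomon et al. (2015), is to take for $K$ a diffusion kernel on a mesh or neighborhood graph. An example is $(I+t\mathcal L)^{-1}$, where $\mathcal L$ is a Laplacian. Such a kernel has a description of linear size in any dimension. However, $\|\log K\|_\infty$ can be of the order of the diameter of the graph, so (2) can be quadratic even at constant accuracy.

We ask whether the factor multiplying $T_{\rm mult}$ in (2) is necessary. Can a Sinkhorn distance be computed for about the price of one Sinkhorn iteration?

### 1.1 Our contributions

We show that it can, for Green's functions of random walks (Theorem 1). This class includes the diffusion kernels above (Corollary 1) and every kernel that is applied using only additions and multiplications by positive constants (Corollary 2).

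The proof has three parts.

**(i)** Every rescaling of $K$ that the algorithm meets has a spectral sparsifier computable from the graph (Section 3). This handles the large entries.

**(ii)** A sparse system of difference constraints describes, up to a subpolynomial factor, how far the potentials can move before a small entry becomes large (Section 4). This permits steps of polynomial length, and it is the heart of the paper.

**(iii)** A recursive proximal scheme keeps the sparsification error below the progress made (Section 5).

### 1.2 Prior work

The iteration count in (2) is due to Altschuler, Weed and Rigollet (2017) and Dvurechensky et al. (2018). The box-constrained Newton methods of Cohen, Mądry, Tsipras and Vladu (2017) and Allen-Zhu et al. (2017) reach high accuracy, but pay linearly for the range of the potentials. Chen et al. (2022) obtain time almost linear in the number of nonzero entries of $K$. For our kernels that number can be $n^2$.

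Problem (1) on graphs is studied under the names Schrödinger bridge (Y. Chen et al., 2017), randomized optimal transport (Guex et al., 2019) and geodesic Sinkhorn (Huguet et al., 2023). These works use Sinkhorn-type iterations, as do the recent algorithms of Balsubramani (2026) and Choromanski et al. (2026).

The problem can be written in terms of edge flows, but the entropy of paths then contributes a concave term at each vertex. The convex flow algorithm of Chen et al. (2022) requires a sum of convex edge costs, so it does not apply directly. Penalizing the entropy of the edge flows themselves, as in Peyré (2026), is a different problem.

Two recent results for symmetric matrices are close to ours. Liu, Sidford and Tu (2026) scale symmetric M-matrices, which amounts to our problem with a symmetric kernel and two uniform marginals. Farfan, Ghadiri and Yang (2025) apply a symmetric Green's function once, to entrywise relative accuracy, in almost-linear time. They also use the geometry of $-\log K$, through low-diameter covers. We know of no earlier almost-linear bound for general marginals, even on undirected graphs.

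We borrow several techniques. Section 3 builds on the singular-value sparsifiers of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan (2023), the cycle sampling of Chu et al. (2018), and the squaring identity of Peng and Spielman (2014). We reprove the sparsification lemmas because we also need a bound on the expectation of the output. Section 4 uses the exponential tilts of Davies (1987). Section 5 is in the spirit of recursive regularization (Allen-Zhu, 2018).

### 1.3 Outline of paper

Section 2 states the results and the algorithm. Section 3 constructs the sparsifiers. Section 4 constructs the trust region and analyzes one step. Section 5 proves Theorem 1. Deferred proofs are in the appendix.

## 2 Main result

### 2.1 Preliminaries and notation

**Problem setup.** Let $A\in\mathbb R_{\ge0}^{n\times n}$ be substochastic, meaning $A\mathbf 1\le\mathbf 1$, with at most $m$ nonzero entries, where $m\ge n$. Its *Green's function* is
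$$K=\sum_{t\ge0}A^t=(I-A)^{-1}.$$
We are given $U\ge1$ such that

$$
K_{ii}\le U\ \text{ for all }i,\qquad A_{ij}\ge e^{-U}\ \text{ whenever }A_{ij}>0.\tag{3}
$$

Since $K_{ij}/K_{jj}$ is the probability that the walk from $i$ hits $j$, all entries of $K$ are at most $U$. Nonzero entries are at least $e^{-nU}$.

We assume that (1) is finite and write $P^*$ for its minimizer. The *Schrödinger bridge* is the random path obtained by drawing $(i,j)$ from $P^*$, and then drawing a path from $i$ to $j$ with probability proportional to the product of its entries of $A$.

**Notation.** Set $Z=mU/\varepsilon$ and $L=\log Z$. By increasing $U$, we may assume that $Z$ exceeds a large constant. Let $\tau$ be the largest power of two not exceeding $e^{-L^2}$. We use the following conventions, in which all constants are universal.

- A quantity is *polynomially bounded* if its absolute value is at most $Z^{O(1)}$. For vectors and matrices this is meant entrywise.
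- A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $\tau Z^{O(1)}$.
- The notation $\hat O(\cdot)$ hides factors $Z^{o(1)}$.
- *With high probability* means with failure probability at most $Z^{-3+o(1)}$.

We count operations on real numbers, including $\exp$, $\log$ and rounding. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Inequalities are entrywise, as are products and functions of vectors. We write $\mathsf{KL}(P\|Q)=\sum_{ij}(P_{ij}\log(P_{ij}/Q_{ij})-P_{ij}+Q_{ij})$.

The *tilt* of a square matrix $M$ by a vector $\theta$ is
$$M[\theta]_{ij}=M_{ij}e^{\theta_j-\theta_i}.$$
Tilting is a diagonal similarity, so it commutes with products and inverses.

**Known algorithms.** We use three results as black boxes.

**Fact A** (Ahmadinejad, Jambulapati, Saberi and Sidford, 2019, Theorem 2). *Let $M\ge0$ be an $n\times n$ matrix with at most $m$ nonzero entries, spectral radius below one, and $(I-M)^{-1}$ polynomially bounded. Let $b\ge0$ be polynomially bounded. In time $\hat O(m)$, with high probability, one can find a vector $h=\mathrm{Solve}(M,b)$ with*
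$$b+\tau\mathbf 1\le(I-M)h\le b+3\tau\mathbf 1.$$

To get this form, apply their solver to $b+2\tau\mathbf 1$, check the residual, and repeat if necessary.

**Fact B** (Chen et al., 2022; van den Brand et al., 2023). *Consider minimizing*
$$\langle g,x\rangle+\sum_{e=(i,j)}u_e\,(x_j-x_i-c_e)_+$$
*with one coordinate of $x$ fixed at zero. Suppose there are at most $N$ variables and terms, the data are $s$-bit integers, and $u_e,c_e\ge0$. The value $u_e=\infty$ is allowed and denotes a constraint. If the minimum is finite, a minimizer can be found in expected time $N^{1+o(1)}s^{O(1)}$.*

This problem is the dual of minimum-cost flow. A dual solution is read from shortest paths in the residual graph of an optimal flow (Bernstein et al., 2022).

**Fact C** (Chuzhoy et al., 2020). *The edges of a simple graph with $N$ edges can be partitioned, in deterministic time $N^{1+o(1)}$, into subgraphs of conductance $N^{-o(1)}$, with each vertex in $O(\log N)$ of them.*

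**The dual problem.** For $z=(\alpha,\beta)\in\mathbb R^{2n}$, let
$$\Pi(z)_{ij}=K_{ij}e^{\beta_j-\alpha_i},\qquad F(z)=\|\Pi(z)\|_1+\langle p,\alpha\rangle-\langle q,\beta\rangle .$$
Expanding the divergence gives

$$
F(z)-(1-W)=\mathsf{KL}(P^*\|\Pi(z)).\tag{4}
$$

The next lemma is proved in Appendix A.1.

**Lemma 1.** *There are explicit polynomially bounded positive integers $R$ and $B$ with the following properties.*

1. *Some $z^\circ$ with $\|z^\circ\|\le R$ satisfies $F(z^\circ)\le1-W+\varepsilon^2/8$.*
2. *Let $\lambda_0=\varepsilon^2/(8R^2)$, $f_0(z)=F(z)+\frac{\lambda_0}2\|z\|^2$ and $\mathcal D=\{z:f_0(z)\le f_0(0)+1\}$. Then $\|z\|\le B$ and $\|\Pi(z)\|_1\le B$ on $\mathcal D$.*

### 2.2 Main result and proposed algorithm

The scalings $e^{-\alpha}$ and $e^{\beta}$ can be exponentially large. We therefore carry an extra vector that brings them to polynomial size.

**Definition 1.** A *gauge* for $z=(\alpha,\beta)$ is a vector $\phi$ such that $A[\phi]$ is substochastic and $\beta\le\phi\le\alpha+\log(2B)$.

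For every $\phi$ we have

$$
\Pi(z)=\operatorname{diag}(e^{\phi-\alpha})\,K[\phi]\,\operatorname{diag}(e^{\beta-\phi}).\tag{5}
$$

If $\phi$ is a gauge, the three factors are bounded by $2B$, $U$ and $1$. For the middle factor, note that $K[\phi]$ is the Green's function of a substochastic matrix and has the same diagonal as $K$. Every $z\in\mathcal D$ has a gauge, namely $\log(Ke^\beta)$.

The algorithm uses the parameters
$$D=\lceil L^{1/4}\rceil,\qquad \rho=(2B/\lambda_0)^{1/D},\qquad \lambda_l=\lambda_0\rho^l .$$
The procedure Step and the number $\kappa_1$ are supplied by Theorem 3.

> **Algorithm 1: Green-Sink**
>
> 1. $((\alpha,\beta),\phi)\leftarrow\mathrm{Descend}(0,f_0,0,0)$.
> 2. $a\leftarrow e^{\phi-\alpha}$, $\ h\leftarrow\mathrm{Solve}(A[\phi],e^{\beta-\phi})$, $\ b\leftarrow(I-A[\phi])h$.
> 3. Return $\hat W=1-\langle a,h\rangle-\langle p,\alpha\rangle+\langle q,\beta\rangle$ and, in factored form, $\hat P=\operatorname{diag}(a)K[\phi]\operatorname{diag}(b)/\langle a,h\rangle$.
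>
> **Descend**$(l,f,z,\phi)$: repeat the following $\lceil2\kappa_1L^2\rceil$ times, then return $(z,\phi)$.
>
> 1. If $l<D$, set $(z,\phi)\leftarrow\mathrm{Descend}\big(l+1,\ f+\frac{\lambda_{l+1}-\lambda_l}2\|\cdot-z\|^2,\ z,\ \phi\big)$.
> 2. Set $(z,\phi)\leftarrow\mathrm{Step}(f,z,\phi,\gamma)$ with $\gamma=1/(8\rho)$.

**Theorem 1.** *Assume (3) and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon/(mU)$, Algorithm 1 runs in time*
$$m\,(mU/\varepsilon)^{o(1)}$$
*and returns a number $\hat W$ and a joint distribution $\hat P$, given as a diagonal rescaling of $K$, such that*
$$|\hat W-W|\le\varepsilon,\qquad \mathsf{KL}(P^*\|\hat P)\le\varepsilon^2/2,\qquad \|\hat P-P^*\|_1\le\varepsilon .$$
*It also yields an explicit Markov chain on the same graph whose path law is within $\varepsilon$ of the Schrödinger bridge in total variation.*

If the edge weights are $e^{-\eta c_{ij}}$, the second condition in (3) only requires $U\ge\eta\max c_{ij}$. The regularization thus enters as $\eta^{o(1)}$. In the limit of large $\eta$, the problem becomes uncapacitated minimum-cost flow.

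The following consequences are proved in Appendix A.3.

**Corollary 1** (Diffusion kernels). *Let $\mathcal L$ be the Laplacian of a directed or undirected graph with at most $m$ vertices and edges. Suppose that the edge weights and $t$ lie in $[1/U,U]$. For $K=(I+\frac tk\mathcal L)^{-k}$, outputs $\hat W,\hat P$ as in Theorem 1 can be computed in time $km\,(kmU/\varepsilon)^{o(1)}$.*

These are the implicit Euler heat kernels used for convolutional Wasserstein distances.

**Corollary 2** (Subtraction-free kernels). *Suppose that $v\mapsto Kv$ is computed by a straight-line program with $m\ge n$ additions and multiplications by constants in $[e^{-U},e^U]$. Then outputs $\hat W,\hat P$ as in Theorem 1 can be computed in time $m\,(mU/\varepsilon)^{o(1)}$.*

There is no restriction on the depth of the program. For example, $K$ may be a product of any number of sparse transition matrices, which is the discrete-time Schrödinger problem. Separable kernels on grids and the positive features of Scetbon and Cuturi (2020) are also covered. Factorizations with signed entries, such as Nyström's, are not.

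These results are asymptotic. The subpolynomial factors are large, and we make no claim about practical speed.

## 3 Kernel approximation via sparsification

In this section $\gamma\in(0,1]$ satisfies $1/\gamma\le Z^{o(1)}$. Every matrix that we store has at most $Z^2$ rows, columns and nonzero entries.

### 3.1 Preliminaries: a distance between contractions

We need a measure of error that does not grow with the length of a walk. The classical Carathéodory distance has this property, and we use it in place of singular-value approximation.

Let $\mathbb B$ be the set of complex matrices of a given shape with $\|T\|<1$. Define
$$d(T,T')=\sup_u|\log u(T)-\log u(T')|,$$
where $u$ ranges over the positive functions on $\mathbb B$ that are real parts of holomorphic functions. For real $T,x,y$, write
$$\mathcal E_T(x,y)=\|x\|^2+\|y\|^2-2x^\top Ty .$$

**Lemma 2.**

1. *The function $d$ satisfies the triangle inequality, and holomorphic maps between such balls do not increase it.*
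2. *Let $T\in\mathbb B$ and $\gamma\le1/2$. If $\|T+wE\|\le1$ for all complex $|w|\le1/\gamma$, then $T+E\in\mathbb B$ and $d(T,T+E)\le3\gamma$.*
3. *If $T,T'$ are real and $d(T,T')\le\gamma$, then*
$$e^{-\gamma}\mathcal E_T\le\mathcal E_{T'}\le e^\gamma\mathcal E_T,\qquad 1-\|T'\|\ge e^{-\gamma}(1-\|T\|),\qquad\|T-T'\|\le4\gamma .$$

*Proof.* Item 1 follows from the definition.

For item 2, convexity gives $T+wE\in\mathbb B$ when $|w|<1/\gamma$. On this disc, $u(T+wE)$ is a positive harmonic function of $w$. Harnack's inequality bounds $|\log u(T+E)-\log u(T)|$ by $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$.

For item 3, take $u(T)=\|x\|^2+\|y\|^2-2\operatorname{Re}x^\top Ty$ with $(x,y)\ne0$. This gives the first claim. The other two follow by restricting to unit vectors, on which $\min\mathcal E_T=2(1-\|T\|)$ and $\mathcal E_T\le4$. ∎

### 3.2 Sparsifying products

A nonnegative matrix $T$ has *weights* $(r,c)$ if $r,c$ are positive vectors with $Tc\le r$ and $T^\top r\le c$. Schur's test then gives $\|T\|\le1$. We call $T$ *$\Lambda$-regular* if it comes with weights in $[e^{-\Lambda},e^\Lambda]$ and $\|T\|\le1-e^{-\Lambda}$. We always take $5L\le\Lambda=O(L^2)$.

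**Lemma 3.** *Let $T$ be $\Lambda$-regular, with $N$ rows and columns in total. In time $\hat O(N+\operatorname{nnz}T)$ one can sample a matrix $\tilde T\ge0$ such that:*

1. *$\tilde T$ has the same weights as $T$, and has $\hat O(N)$ nonzero entries, each at least $e^{-O(\Lambda)}$;*
2. *$\mathbb E\tilde T\le T$;*
3. *$d(T,\tilde T)\le\gamma$ with high probability.*

*Items 1 and 2 do not use the assumption $\|T\|\le1-e^{-\Lambda}$.*

The proof is in Appendix A.2.

**Lemma 4.** *Let $k\le Z^{o(1)}$. For $1\le i\le k$, let $T_i$ be $\Lambda$-regular with weights $(w_{i-1},w_i)$, with $O(n)$ rows and columns and $\hat O(m)$ nonzero entries. In time $\hat O(m)$ one can sample a matrix satisfying items 1–3 of Lemma 3 for $T=T_1\cdots T_k$, with weights $(w_0,w_k)$.*

*Proof.* First apply Lemma 3 independently to each factor, with accuracy $\gamma/(2k)$. Multiplication by fixed contractions is holomorphic, so this moves the product by at most $\gamma/2$.

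Next, split each resulting factor $X$, with weights $(r,c)$, into simpler ones. For each nonzero column $j$, take a tree with at most two children per node whose leaves, all at depth $\lceil\log_2 Z^2\rceil$, are the nonzero entries $(i,j)$. Give such a leaf the mass $r_iX_{ij}c_j$. Give the root the mass $c_j^2$, and every other node the total mass of its children.

Between consecutive levels of this forest, form the matrix whose (child, parent) entry is $\sqrt{\text{mass(child)}/\text{mass(parent)}}$. Form one more matrix, whose entry at row $i$ and leaf $(i,j)$ is $\sqrt{r_iX_{ij}c_j}/r_i$. The product of these $O(L)$ matrices is $X$. Each has at most two nonzero entries per column. The square roots of the masses, together with $r$ and $c$, are weights for them, and lie in $[e^{-O(\Lambda)},e^\Lambda]$.

Start from the sparsified $T_k$ and multiply on the left by the simple factors of $T_{k-1},\dots,T_1$, one at a time. Each multiplication at most doubles the number of nonzero entries. After each one, apply Lemma 3 with accuracy $\gamma/O(kL)$. The exact partial products have norm at most $1-e^{-\Lambda-1}$, so by Lemma 2 the computed ones stay $O(\Lambda)$-regular, and the errors in $d$ add up to at most $\gamma/2$. The bound on the expectation follows by successive conditioning, because all factors are nonnegative. ∎

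The sparsity of the output does not depend on that of the input, so the lemma can be iterated.

### 3.3 Sparsifying a rescaled Green's function

Call $M$ *admissible* if it is an $n\times n$ substochastic matrix with at most $m$ nonzero entries and $G=(I-M)^{-1}\le U$. If $\phi$ is a gauge, then $A[\phi]$ is admissible. Define the even convex function
$$\omega(t)=e^{-|t|}-1+|t| .$$
Below, $e^{\pm\gamma}$ denotes a factor in $[e^{-\gamma},e^\gamma]$.

**Theorem 2.** *Let $M$ be admissible, let $a,b\ge0$ be polynomially bounded, and let $\Pi=\operatorname{diag}(a)G\operatorname{diag}(b)$. In time $\hat O(m)$, with high probability, one can compute the marginals of $\Pi$ up to negligible error, and a polynomially bounded matrix $\tilde\Pi\ge0$ with $\hat O(n)$ nonzero entries such that*
$$\sum_{ij}\tilde\Pi_{ij}\,\omega(y_j-x_i)=e^{\pm\gamma}\sum_{ij}\Pi_{ij}\,\omega(y_j-x_i)+\mathrm{negl}$$
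*for all $x,y\in[-2B,2B]^n$.*

*Proof.* For a block matrix $T=\begin{pmatrix}T_{00}&T_{01}\\T_{10}&T_{11}\end{pmatrix}\in\mathbb B$ with $n\times n$ blocks, define
$$\Phi(T)=T_{00}+T_{01}(I-T_{11})^{-1}T_{10}.$$
If $\xi=(I-T_{11})^{-1}T_{10}y$, then $T$ maps $(y,\xi)$ to $(\Phi(T)y,\xi)$. Hence $\|\Phi(T)\|\le\|T\|$, and $\Phi$ is a holomorphic map between balls.

*Encoding $\Pi$.* Let $h=\mathrm{Solve}(M,b)$ and $\bar h=\mathrm{Solve}(M^\top,a)$. Put
$$b'=(I-M)h,\quad a'=(I-M^\top)\bar h,\quad \mu=a'h,\quad \nu=\bar hb',\quad \pi=\bar hh .$$
The vectors $\mu,\nu,\pi$ are polynomially bounded and at least $\tau^2$. Also, $\mu$ and $\nu$ are the marginals of $\operatorname{diag}(a')G\operatorname{diag}(b')=\Pi+\mathrm{negl}$. The matrix
$$V=\begin{pmatrix}0&\operatorname{diag}(\mu)\\ \operatorname{diag}(\nu)&\operatorname{diag}(\bar h)M\operatorname{diag}(h)\end{pmatrix}$$
has row sums $(\mu,\pi)$ and column sums $(\nu,\pi)$. Therefore
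$$T=(1-\tau)\operatorname{diag}(\mu,\pi)^{-1/2}\,V\operatorname{diag}(\nu,\pi)^{-1/2}$$
is $O(L^2)$-regular, with weights $(\sqrt\mu,\sqrt\pi)$ and $(\sqrt\nu,\sqrt\pi)$. Direct substitution gives

$$
\operatorname{diag}(\sqrt\mu)\,\Phi(T)\operatorname{diag}(\sqrt\nu)=(1-\tau)^2\operatorname{diag}(a')\big(I-(1-\tau)M\big)^{-1}\operatorname{diag}(b')=\Pi+\mathrm{negl}.\tag{6}
$$

The last step uses $0\le G-(I-(1-\tau)M)^{-1}\le\tau G^2$.

*Squaring.* Suppose that $T$ has weights $(r,w)$ and $(c,w)$. Set
$$X=\begin{pmatrix}T_{00}/\sqrt2&I/\sqrt2&T_{01}/\sqrt2\\T_{10}&0&T_{11}\end{pmatrix},\qquad Y=\begin{pmatrix}I/\sqrt2&0\\T_{00}/\sqrt2&T_{01}\\T_{10}/\sqrt2&T_{11}\end{pmatrix}.$$
Then $X$ has weights $(\sqrt2r,w)$ and $(c,r,w)$, while $Y$ has weights $(c,r,w)$ and $(\sqrt2c,w)$. Since
$$\|Y(y,\xi)\|^2=\tfrac12\|y\|^2+\|T(y/\sqrt2,\xi)\|^2,$$
we have $\|Y\|^2\le(1+\|T\|^2)/2$. The same argument applies to $X^\top$. The product is
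$$XY=\begin{pmatrix}T_{00}+\frac12T_{01}T_{10}&\frac1{\sqrt2}T_{01}(I+T_{11})\\[2pt] \frac1{\sqrt2}(I+T_{11})T_{10}&T_{11}^2\end{pmatrix}.$$
The identity $(I-Q)^{-1}=\frac12\big(I+(I+Q)(I-Q^2)^{-1}(I+Q)\big)$ shows that $\Phi(XY)=\Phi(T)$.

Let $N=\log_2(1/\tau)$. Replace $T$ by the approximation of $XY$ from Lemma 4, with accuracy $\gamma/N$, and do this $N$ times. Each round reduces $1-\|T\|$ by at most a constant factor, so all matrices stay $O(L^2)$-regular. By Lemma 2, the final matrix $T'$ satisfies $d(\Phi(T'),\Phi(T))\le\gamma$, where $T$ is the initial one. Its weights are $(r,w)$ and $(c,w)$ with
$$r=2^{N/2}\sqrt\mu,\qquad c=2^{N/2}\sqrt\nu,\qquad w=\sqrt\pi .$$

*Discarding the remainder.* Let $\tilde\Pi=\operatorname{diag}(\sqrt\mu)\,T'_{00}\operatorname{diag}(\sqrt\nu)$. The weights show that its marginals are at most $\mu$ and $\nu$. They also give $(I-T'_{11})^{-1}T'_{10}c\le w$ and $r^\top T'_{01}\le w^\top$. Thus the nonnegative matrix $\Phi(T')-T'_{00}$ satisfies
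$$\sqrt\mu^{\,\top}\big(\Phi(T')-T'_{00}\big)\sqrt\nu\le2^{-N}\|\pi\|_1=\mathrm{negl}.$$

Apply Lemma 2(3) to the vectors $\sqrt\mu\,x$ and $\sqrt\nu\,y$, and use (6). For $x,y\in[-1,1]^n$ we get

$$
\sum_i\mu_ix_i^2+\sum_j\nu_jy_j^2-2x^\top\tilde\Pi y=e^{\pm\gamma}\sum_{ij}\Pi_{ij}(x_i-y_j)^2+\mathrm{negl}.\tag{7}
$$

Taking $x=y=\mathbf 1$ shows that the marginals of $\tilde\Pi$ fall short of $\mu,\nu$ by a negligible amount. We may therefore replace the left side of (7) by $\sum_{ij}\tilde\Pi_{ij}(x_i-y_j)^2$.

*From squares to $\omega$.* We have
$$\omega(t-t')=\int_{\mathbb R}\frac{(\cos st-\cos st')^2+(\sin st-\sin st')^2}{2\pi s^2(1+s^2)}\,ds,$$
where $\pi$ is now the usual constant. Indeed, both sides are even in $t-t'$, vanish at zero, and have second derivative $e^{-|t-t'|}$.

Given $x,y\in[-2B,2B]^n$, apply (7) to the pairs $(\cos sx-1,\cos sy-1)$ and $(\sin sx,\sin sy)$. Their entries are at most $2B|s|$ in absolute value, so by homogeneity the additive error is $s^2\,\mathrm{negl}$. Integrating over $s$ finishes the proof. ∎

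## 4 Sinkhorn scaling with a sparse model

An *objective* is a function of the form $f=f_0+\sum_l\frac{\mu_l}2\|\cdot-z_l\|^2$ with $\mu_l\ge0$ and *modulus* $\lambda=\lambda_0+\sum_l\mu_l\le2B$. Write $\operatorname{gap}_f(z)=f(z)-\min f$. This section proves the following guarantee for one step.

**Theorem 3.** *There are a number $\kappa_1=\exp(O(\sqrt L\log L))$ and a procedure $\mathrm{Step}(f,z,\phi,\gamma)$ with the following property. Let $f$ be an objective of modulus $\lambda$, let $f(z)\le f_0(0)+\frac12$, let $\phi$ be a gauge for $z$, and let $Z^{-o(1)}\le\gamma\le1$. In time $\hat O(m)$, with high probability, Step returns a point $z'$ and a gauge for it such that*
$$f(z')\le f(z)-\frac1{\kappa_1}\Big(\operatorname{gap}_f(z)-\frac\gamma\lambda\|\nabla f(z)\|^2\Big)_++\mathrm{negl}.$$

It will be essential that $\kappa_1$ does not depend on $\gamma$.

The difficulty is that Theorem 2 cannot see exponentially small entries of $\Pi(z)$, and a long step can make them enormous. Confining the step to a box of constant size prevents this, but then polynomially many steps may be needed. We construct a much larger safe region.

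### 4.1 A sparse trust region

**Proposition 1.** *There is an integer $\kappa=\exp(O(\sqrt L\log L))$ with the following property. Let $M$ be admissible and $G=(I-M)^{-1}$. In time $\hat O(m)$, with high probability, one can find $\hat O(m)$ constraints $\theta_j-\theta_i\le c_{ij}$, with positive integers $c_{ij}$, whose solution set $\mathcal T$ satisfies:*

1. *if $\theta\in\mathcal T$, then $G[\theta/\kappa]$ is polynomially bounded;*
2. *if $M[\theta]$ is substochastic, then $\theta/\kappa\in\mathcal T$.*

The constraints will be the edges of $M$ and of sparsifiers of its powers. Fix
$$k=\lceil e^{\sqrt L}\rceil,\qquad\delta=(kL)^{-2}.$$

We use the fact that $s\mapsto\|X[s\theta]\|$ is log-convex when $X\ge0$ (Kingman, 1961). To see this, write the norm as the supremum of $u^\top X[s\theta]v$ over nonnegative unit vectors. Each of these functions is a nonnegative combination of exponentials in $s$. In particular, if $\|X\|\le1$, then $\|X[s\theta]\|\le\|X[\theta]\|^s$ for $s\in[0,1]$.

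The next lemma improves a constant bound on a tilted norm to a bound close to one, which can then be raised to the $k$th power.

**Lemma 5.** *Let $X,Y\ge0$ be $n\times n$ with $\|X\|\le1$ and $\|X-Y\|\le\delta$, and let $\theta\in\mathbb R^n$. For a matrix $E$, let $E^>$ keep only the entries with $\theta_j-\theta_i>1/k$. If $\|X[\theta]\|\le e$ and $\|Y^>\|\le\delta$, then $\|X[\theta/2]\|\le e^{1/k}$.*

*Proof.* We first recall the triangular truncation bound $\|E^>\|\le\lceil\log_22n\rceil\,\|E\|$ (Kwapień and Pełczyński, 1970). Label row $i$ by $\theta_i+1/k$ and column $j$ by $\theta_j$. Rank the $2n$ labels, putting columns first in ties. Group the retained entries by the first binary digit at which the two ranks differ. Each group is block diagonal, and its blocks are submatrices of $E$. So each group has norm at most $\|E\|$.

Applying this to $E=X-Y$ gives
$$\|X^>\|\le\delta\,(1+\lceil\log_22n\rceil)\le\frac1{4ek^2}.$$
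Since $\|X^>[\theta]\|\le e$, log-convexity gives $\|X^>[\theta/2]\|\le1/(2k)$. The rest of $X[\theta/2]$ is entrywise at most $e^{1/(2k)}X$. Finally, $e^{1/(2k)}+1/(2k)\le e^{1/k}$. ∎

*Proof of Proposition 1.* Let $w=\mathrm{Solve}(M^\top,\mathbf 1)$, so that $1\le w\le2nU$ and $M^\top w\le w-\mathbf 1$. The matrix
$$T=\operatorname{diag}(w)^{1/2}M\operatorname{diag}(w)^{-1/2}$$
satisfies $T\sqrt w\le\sqrt w$ and $T^\top\sqrt w\le(1-\frac1{2nU})\sqrt w$. By Schur's test, $\|T\|\le e^{-1/(4nU)}$. Thus $T$ is $O(L)$-regular.

Let $\ell=O(\sqrt L)$ be the least integer with $k^\ell\ge12nU$, and put $T_l=T^{k^l}$. Then $\|T_\ell\|\le e^{-3}$.

Set $Q_0=T$. Obtain $Q_{l+1}$ by applying Lemma 4 to $k$ copies of $Q_l$, with accuracy $\delta/(4\ell)$. The map $X\mapsto X^k$ is holomorphic, so $d(Q_l,T_l)\le l\delta/(4\ell)$ by induction. Hence every $Q_l$ is $O(L)$-regular, and

$$
\|Q_l-T_l\|\le\delta\qquad(0\le l\le\ell).\tag{8}
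$$

Nonzero entries of $Q_{l+1}$ are at least $Z^{-O(1)}$, and $\mathbb E[Q_{l+1}\mid Q_l]\le Q_l^k$. Markov's inequality and a union bound show that, with high probability,

$$
(Q_{l+1})_{ij}>0\quad\Longrightarrow\quad(Q_l^k)_{ij}\ge e^{1-CL}\tag{9}
$$

for all $l,i,j$, where $C\ge10$ is a universal constant. The rest of the proof uses only (8) and (9), so it holds for all $\theta$ at once.

Define $\mathcal T$ by the constraints

- $\theta_j-\theta_i\le1+\lfloor\log(1/M_{ij})\rfloor$ whenever $M_{ij}>0$;
- $\theta_j-\theta_i\le1$ whenever $(Q_l)_{ij}>0$ for some $1\le l\le\ell$.

Put $s_l=k^{-1}(2CL)^{-l-1}$ and $\kappa=\lceil1/s_\ell\rceil$. Under the hypothesis of either item, $M[\theta]\le e$ entrywise. So $\|T[\theta]\|\le e^{CL}$, and log-convexity gives

$$
\|T[s_0\theta]\|\le e^{1/k}.\tag{10}
$$

*Item 1.* Let $\theta\in\mathcal T$. We show by induction, starting from (10), that $\|T_l[s_l\theta]\|\le e^{1/k}$. Taking the $k$th power gives $\|T_{l+1}[s_l\theta]\|\le e$, and hence $\|T_{l+1}[2s_{l+1}\theta]\|\le e$. On the support of $Q_{l+1}$ we have $2s_{l+1}(\theta_j-\theta_i)\le1/k$. So Lemma 5 applies with $X=T_{l+1}$, $Y=Q_{l+1}$ and the vector $2s_{l+1}\theta$. This completes the induction.

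Let $s=1/\kappa$. By log-convexity, $\|T_l[s\theta]\|\le e^{1/k}$ for all $l$. Interpolating between $\|T_\ell\|\le e^{-3}$ and $\|T_\ell[2s_\ell\theta]\|\le e$ gives $\|T_\ell[s\theta]\|\le e^{-1}$. Now
$$(I-T)^{-1}=(I-T_\ell)^{-1}\prod_{l<\ell}\big(I+T_l+\dots+T_l^{k-1}\big).$$
After tilting by $s\theta$, this matrix has norm at most $2(ek)^\ell=Z^{O(1)}$. Since $1\le w\le2nU$, item 1 follows.

*Item 2.* Suppose that $M[\theta]$ is substochastic. Its Green's function $G[\theta]$ has the same diagonal as $G$, so $G[\theta]\le U$. Therefore

$$
(T_l)_{ij}\le U\sqrt{2nU}\;e^{-(\theta_j-\theta_i)}\qquad\text{for all }l.\tag{11}
$$

We now exchange the roles of the two sequences and show that $\|Q_l[s_l\theta]\|\le e^{1/k}$. The base case is again (10). The inductive hypothesis gives $\|Q_l^k[s_l\theta]\|\le e$. By (9), every $(i,j)$ in the support of $Q_{l+1}$ then satisfies $s_l(\theta_j-\theta_i)\le CL$, that is,

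$$
2s_{l+1}(\theta_j-\theta_i)\le1.\tag{12}
$$

Hence $\|Q_{l+1}[2s_{l+1}\theta]\|\le e$. The entries of $T_{l+1}$ with $2s_{l+1}(\theta_j-\theta_i)>1/k$ have $\theta_j-\theta_i>CL$. By (11), they form a matrix of norm at most $1/Z\le\delta$. Lemma 5, with $X=Q_{l+1}$ and $Y=T_{l+1}$, completes the induction.

By (12), $\theta/\kappa$ satisfies the second family of constraints. It satisfies the first because $M[\theta]\le1$. ∎

### 4.2 Proof of Theorem 3

Write $\Pi=\Pi(z)$ and $g=\nabla f(z)$. For $\Delta=(x,y)$, put $\Delta_{ij}=y_j-x_i$. With $\psi(t)=e^t-1-t$, we have exactly

$$
f(z+\Delta)-f(z)=\langle g,\Delta\rangle+\sum_{ij}\Pi_{ij}\psi(\Delta_{ij})+\frac\lambda2\|\Delta\|^2.\tag{13}
$$

We use two scalar inequalities:

$$
\omega(t)\le\psi(t)\ \text{ for all }t,\qquad\psi(t/2)\le\omega(t)/2\ \text{ for }t\le1.\tag{14}
$$

For $t\le0$ we have $\omega=\psi$, and the second follows from convexity. For $t\ge0$ we have $\omega(t)\le t^2/2\le\psi(t)$. For $t\in[0,1]$ we have $\psi(t/2)\le\psi(1/2)t^2\le t^2/6\le\omega(t)/2$.

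**The model.** Apply Theorem 2 to the factorization (5), with accuracy $\gamma/4$. This gives $\tilde\Pi$. Since $\nabla F(z)=(p-\Pi\mathbf 1,\ \Pi^\top\mathbf 1-q)$, it also gives $\tilde g=g+\mathrm{negl}$. Define the convex function
$$S(\Delta)=\langle\tilde g,\Delta\rangle+e^{\gamma/4}\sum_{ij}\tilde\Pi_{ij}\,\omega(\Delta_{ij})+\frac\lambda2\|\Delta\|^2 .$$

Apply Proposition 1 to $A[\phi]$. Let $\mathcal R$ be the set of $(\Delta,\theta)$ such that
$$\kappa\theta\in\mathcal T,\qquad y-\theta\le\lceil\phi-\beta\rceil,\qquad\theta-x\le\lceil\alpha+\log(2B)-\phi\rceil,\qquad\|\Delta\|_\infty\le2B .$$
This set is convex and contains the origin. Put $\sigma=\lceil L^2\rceil+1$.

**The model is an upper bound on $\mathcal R/\sigma$.** Let $(\Delta,\theta)\in\mathcal R$, and write (5) for $z+\Delta$ with the vector $\phi+\theta$. The outer factors are at most $2eB$ and $e$. The middle factor is polynomially bounded by Proposition 1(1). Thus $\Pi(z+\Delta)$ is polynomially bounded.

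Now let $(\Delta,\theta)\in\mathcal R/\sigma$. Then $\Pi_{ij}e^{\sigma\Delta_{ij}}\le Z^{O(1)}$, so $\Pi_{ij}e^{\Delta_{ij}}$ is negligible whenever $\Delta_{ij}>1$. To the other pairs we apply (14). By (13) and Theorem 2,

$$
f(z+\Delta/2)-f(z)\le\tfrac12S(\Delta)+\mathrm{negl}.\tag{15}
$$

**The region contains a good step.** Let $z^*$ minimize $f$, and put $\Delta^*=z^*-z$. Since $f\ge f_0$, both $z$ and $z^*$ lie in $\mathcal D$. Let $\phi^*$ be a gauge for $z^*$, and put $\theta^*=\phi^*-\phi$.

The pair $(\Delta^*,\theta^*)$ satisfies the last three conditions defining $\mathcal R$. The tilt of $A[\phi]$ by $\theta^*$ is $A[\phi^*]$, which is substochastic. By Proposition 1(2), we conclude that $(\Delta^*,\theta^*)/\kappa^2\in\mathcal R$.

Strong convexity gives $\|\Delta^*\|\le\|g\|/\lambda$. Since (13) is nonpositive at $\Delta^*$,
$$\sum_{ij}\Pi_{ij}\psi(\Delta^*_{ij})\le-\langle g,\Delta^*\rangle\le\|g\|^2/\lambda .$$
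Using Theorem 2, (13), (14) and $e^{\gamma/2}\le1+\gamma$, we get
$$S(\Delta^*)\le-\operatorname{gap}_f(z)+\gamma\|g\|^2/\lambda+\mathrm{negl}.$$
As $S$ is convex and $S(0)=0$,

$$
\min_{\mathcal R/\sigma}S\le-\frac1{\sigma\kappa^2}\Big(\operatorname{gap}_f(z)-\frac\gamma\lambda\|g\|^2\Big)_++\mathrm{negl}.\tag{16}
$$

**Minimizing the model.** Add a variable fixed at zero. Each nonlinear term of $S$ is then an even convex function $\chi$ of a difference of two variables, with $\chi(0)=0$. Let $\bar\chi$ be its piecewise linear interpolant at $0,\pm\tau,\pm2\tau,\pm4\tau,\dots$. Then
$$\chi\le\bar\chi,\qquad\bar\chi(t/2)\le\chi(t)/2+\chi(\tau).$$
The second inequality is clear for $|t|\le2\tau$. For $t>2\tau$, there is a breakpoint $t'\in[t/2,t]$, and convexity gives $\bar\chi(t/2)/(t/2)\le\chi(t')/t'\le\chi(t)/t$.

On $[-4B,4B]$, each $\bar\chi$ is a sum of $O(L^2)$ terms of the form allowed in Fact B. Rounding their slopes and $\tilde g$ to multiples of $\tau$ changes the model negligibly. All constraints of $\mathcal R/\sigma$ are difference constraints. Their right sides are nonnegative multiples of $1/(\sigma\kappa)$, and are polynomially bounded by (3) and Definition 1. After rescaling, all data are integers with $O(L^2)$ bits.

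Fact B therefore finds, in time $\hat O(m)$, a point $(\Delta,\theta)\in\mathcal R/\sigma$ with
$$S(\Delta)\le\tfrac12\min_{\mathcal R/\sigma}S+\mathrm{negl}.$$
Set $z'=(\alpha',\beta')=z+\Delta/2$. By (15) and (16), the claimed inequality holds with $\kappa_1=4\sigma\kappa^2$. In particular, $z'\in\mathcal D$.

**Restoring the gauge.** Let $\phi'=\phi+\theta/2$. As shown above, $K[\phi']$, $a=e^{\phi'-\alpha'}$ and $b=e^{\beta'-\phi'}$ are polynomially bounded. Compute $h=\mathrm{Solve}(A[\phi'],b)$. Then
$$A[\phi']h\le h,\qquad h\ge b,\qquad ah\le\Pi(z')\mathbf 1+\mathrm{negl}\le2B .$$
These three inequalities say that $\phi'+\log h$ is a gauge for $z'$. The constant in Definition 1 is restored exactly, so the polynomial bounds do not deteriorate from step to step. ∎

## 5 Proof of Theorem 1

Theorem 3 makes progress when the gradient is small compared with the gap. The recursive call in Descend creates this situation.

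**Runtime analysis.** The number of calls to Step is at most
$$2\lceil2\kappa_1L^2\rceil^{D+1}=\exp\big(O(L^{3/4}\log L)\big)=Z^{o(1)}.$$
Also $1/\gamma=8\rho=\exp(O(L^{3/4}))=Z^{o(1)}$. So each call takes time $\hat O(m)$, and so does the whole algorithm. By a union bound, all calls succeed with probability at least $1-1/Z$. We assume from now on that they do.

**Error analysis.** Consider the value of the current objective at the current point. It is unchanged when a recursive call begins, does not increase when one returns, and increases at most negligibly in a call to Step. It therefore stays below $f_0(0)+\frac12$. Since $\phi=0$ is a gauge for $z=0$, Theorem 3 applies to every call.

All relevant sublevel sets lie in $\mathcal D$. There $\nabla^2F\preceq2BI$, so every objective has Hessian at most $4BI$. Minimizing along the negative gradient gives

$$
\|\nabla f(z)\|^2\le8B\operatorname{gap}_f(z).\tag{17}
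$$

We claim that every call at level $l$ returns a point of gap at most $\zeta_l=\tau Z^{C'(D+1-l)}$, for a universal constant $C'$. Initial gaps are polynomially bounded, because $1-W\le f\le f_0(0)+1$ at the points considered and $W\le nU$.

At level $D$ we have $\lambda_D=2B$. By (17), $\gamma\|\nabla f\|^2/\lambda_D\le\frac12\operatorname{gap}_f$. So each step multiplies the gap by at most $1-1/(2\kappa_1)$, up to a negligible error. The claim follows for $l=D$.

Now take one iteration at level $l<D$, starting from $z$. Let $\mu=\lambda_{l+1}-\lambda_l\le\rho\lambda_l$ and $f'=f+\frac\mu2\|\cdot-z\|^2$. Let $v$ be the result of the recursive call. By induction $f'(v)\le f(z)+\zeta_{l+1}$, which reads

$$
\operatorname{gap}_f(v)+\frac\mu2\|v-z\|^2\le\operatorname{gap}_f(z)+\zeta_{l+1}.\tag{18}
$$

We have $\nabla f(v)=\nabla f'(v)-\mu(v-z)$. Applying (17) to $f'$, and then (18), gives
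$$\|\nabla f(v)\|^2\le16B\zeta_{l+1}+4\mu\big(\operatorname{gap}_f(z)+\zeta_{l+1}\big).$$
Since $\gamma=1/(8\rho)$,
$$\frac\gamma{\lambda_l}\|\nabla f(v)\|^2\le\frac12\operatorname{gap}_f(z)+Z^{O(1)}\zeta_{l+1}.$$
By Theorem 3 and (18), the point $z^+$ returned by the following Step satisfies
$$\operatorname{gap}_f(z^+)\le\Big(1-\frac1{2\kappa_1}\Big)\operatorname{gap}_f(z)+Z^{O(1)}\zeta_{l+1}.$$
After $\lceil2\kappa_1L^2\rceil$ iterations, the gap is at most $Z^{O(1)}\zeta_{l+1}$, with an exponent independent of $l$. This proves the claim.

In particular, $\zeta_0\le\exp(-L^2+O(L^{5/4}))\le\varepsilon^2/16$. By Lemma 1, the final point satisfies
$$F(z)\le f_0(z^\circ)+\zeta_0\le1-W+\varepsilon^2/4 .$$

**The outputs.** The matrix $\Pi'=\operatorname{diag}(a)K[\phi]\operatorname{diag}(b)$ in Algorithm 1 has total mass $\langle a,h\rangle$ and satisfies $\Pi(z)\le\Pi'\le\Pi(z)+\mathrm{negl}$. Hence $\hat W=1-F(z)+\mathrm{negl}$, and (4) gives $|\hat W-W|\le\varepsilon$. Using $\log t\le t-1$,
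$$\mathsf{KL}(P^*\|\hat P)\le\sum_{ij}P^*_{ij}\log\frac{P^*_{ij}}{\Pi(z)_{ij}}+\log\langle a,h\rangle\le\mathsf{KL}(P^*\|\Pi(z))+\mathrm{negl}\le\frac{\varepsilon^2}2 .$$
Pinsker's inequality gives $\|\hat P-P^*\|_1\le\varepsilon$.

Finally, consider the chain that starts at $i$ with probability $a_ih_i/\langle a,h\rangle$, moves from $i$ to $j$ with probability $A[\phi]_{ij}h_j/h_i$, and stops at $i$ with probability $b_i/h_i$. The factors involving $h$ and $\phi$ telescope along a path. So the endpoints have law $\hat P$, and given the endpoints, the path has the same law as under the Schrödinger bridge. The two path laws are therefore exactly as close as $\hat P$ and $P^*$. ∎

## A Omitted proofs

### A.1 Proof of Lemma 1

Apply the minimax theorem to the Lagrangian of (1), with $P$ ranging over joint distributions on the support of $K$. This gives
$$W=\sup_z\big\{\langle q,\beta\rangle-\langle p,\alpha\rangle-\log\|\Pi(z)\|_1\big\}.$$
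Shifting $\beta$ so that $\|\Pi(z)\|_1=1$, and using (4), we get $\inf F=1-W$. The log-sum inequality and (4) also give

$$
\|\Pi(z)\|_1-1-\log\|\Pi(z)\|_1\le F(z)-\inf F.\tag{19}
$$

Choose $z$ with $F(z)\le\inf F+\varepsilon^2/16$. By (19), $\|\Pi(z)\|_1\le4$. So $K_{ij}>0$ implies $\beta_j-\alpha_i\le nU+2$. Put
$$\Gamma=nU+2+\log(16n^2U/\varepsilon^2).$$
Sort the $2n$ coordinates of $z$. Shorten every gap longer than $\Gamma$ to length $\Gamma$ by lowering all coordinates above it.

For one such gap, let $I$ and $J$ index the coordinates $\alpha_i$ and $\beta_j$ above it. Then $K_{ij}=0$ for $i\notin I$ and $j\in J$, so feasibility gives $q(J)\le p(I)$. Hence the linear part of $F$ does not increase. Every entry of $\Pi$ that changes ends up at most $Ue^{-\Gamma}$, so $F$ increases by at most $\varepsilon^2/16$ in total. A common shift of all coordinates leaves $F$ unchanged and makes $\|z\|_\infty\le2n\Gamma$. This proves item 1.

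For item 2, note that $F(0)-\inf F\le n^2U+nU$. So on $\mathcal D$, both $\frac{\lambda_0}2\|z\|^2$ and the right side of (19) are at most $2n^2U+1$. ∎

### A.2 Proof of Lemma 3

We follow the cycle-sampling construction of Ahmadinejad et al. (2023).

Let $V=\operatorname{diag}(r)T\operatorname{diag}(c)$. Its marginals are at most $r^2$ and $c^2$. Round its entries down to multiples of $2^{-\lceil10\Lambda\rceil}$. This changes $T$ by at most $Ne^{-4\Lambda}\le\gamma e^{-\Lambda}/6$ in norm. By Lemma 2(2), the change in $d$ is at most $\gamma/2$.

All later operations preserve the marginals of $V$, so its entries occupy $O(\Lambda)$ binary positions. We process these positions from lowest to highest. Let $\gamma'=\gamma/O(\Lambda)$.

At position $2^j$, consider the bipartite graph of entries whose digit is one. By Fact C, split it into pieces $H$ of conductance at least $\varphi=Z^{-o(1)}$. Put $t=\gamma'\varphi^2/2$ and $d_0=100L/t^2$.

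In each piece, take the subgraph induced by the vertices of $H$-degree at least $d_0$. Decompose it into edge-disjoint simple cycles and a forest, which takes linear time. At most $(d_0+1)$ edges per vertex of $H$ lie on no cycle. For a cycle $C$, let $E_C$ have alternating entries $\pm1$ along $C$. Let $E_H=\sum_C\epsilon_CE_C$, with independent uniform signs $\epsilon_C$, and update
$$V\leftarrow V+2^j\sum_HE_H .$$

This update has mean zero and preserves nonnegativity and the marginals. It leaves lower digits unchanged, and leaves only $\hat O(N)$ ones at position $2^j$. Items 1 and 2 follow, with $\tilde T=\operatorname{diag}(r)^{-1}V\operatorname{diag}(c)^{-1}$ at the end.

For item 3, identify $H$ with its biadjacency matrix and let $D_1,D_2$ be its degree matrices. Put $X_C=D_1^{-1/2}E_CD_2^{-1/2}$. We have $\|E_C\|\le2$, and a vertex of degree $s$ lies on at most $s/2$ cycles. So both $\sum_CX_CX_C^\top$ and $\sum_CX_C^\top X_C$ have norm at most $2/d_0$. The matrix Rademacher inequality (Tropp, 2012) gives
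$$\mathbb P\Big(\Big\|\sum_C\epsilon_CX_C\Big\|>t\Big)\le Ne^{-t^2d_0/4}=NZ^{-25}.$$

The matrix $D_1^{-1/2}HD_2^{-1/2}$ has top singular value one. By Cheeger's inequality, its other singular values are at most $1-\varphi^2/2$. Since $E_H$ has zero marginals, $\sum_C\epsilon_CX_C$ annihilates the top singular vectors on both sides. Hence, with high probability, for all pieces, all $|w|\le1/\gamma'$ and all complex $x,y$,
$$|x^*(H+wE_H)y|\le\tfrac12\big(x^*D_1x+y^*D_2y\big).$$

The nonnegative remainder $V-2^j\sum_HH$ satisfies the same bound with its own marginals. Summing, we obtain
$$\Big|x^*\Big(V+w2^j\sum_HE_H\Big)y\Big|\le\tfrac12\big(\|rx\|^2+\|cy\|^2\big).$$
This is the hypothesis of Lemma 2(2) for the normalized matrices. Each position therefore costs at most $3\gamma'$ in $d$, and together they cost at most $\gamma/2$. ∎

### A.3 Proofs of the corollaries

Theorem 1 applies to any submatrix of a Green's function, by extending $p$ and $q$ by zeros. Rescaling the rows and columns of a kernel leaves $P^*$ unchanged and shifts $W$ by a known amount.

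*Corollary 1.* Write $\frac tk\mathcal L=\operatorname{diag}(V\mathbf 1)-V$ with $V\ge0$. Set $E=(I+\operatorname{diag}(V\mathbf 1))^{-1}$ and $A_0=EV$. Then
$$(I+\tfrac tk\mathcal L)^{-1}=(I-A_0)^{-1}E,\qquad(A_0+E)\mathbf 1=\mathbf 1 .$$
Take $k+1$ copies of the vertex set. In each of the first $k$ copies, move within the copy according to $A_0$ and to the next copy according to $E$. The last copy has no outgoing edges. The block of the Green's function from the first copy to the last is $K$. The walk leaves a copy with probability at least $1/(1+mU^2)$ at each step, so (3) holds with a parameter polynomial in $kmU$. ∎

*Corollary 2.* Give each output its own vertex, and draw an edge from each operation to its operands, weighted by the corresponding coefficient. The weight matrix $A_0$ of this acyclic graph has $O(m)$ nonzero entries, and $K$ is a block of $(I-A_0)^{-1}$.

Compute $h=(I-A_0)^{-1}\mathbf 1$ by substitution, in time $O(m)$. We have $1\le h\le e^{O(mU)}$ and $A_0h\le h$. So $A=A_0[\log h]$ is substochastic, and its nonzero entries are at least $e^{-O(mU)}$. Its Green's function is a rescaling of $(I-A_0)^{-1}$ and has unit diagonal. Thus (3) holds with parameter $O(mU)$. ∎

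## References

A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019. arXiv:1810.02348.

A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023. arXiv:2301.13541.

Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.

J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. NeurIPS, 2019. arXiv:1812.05189.

J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

A. Balsubramani. Cost-augmented Schrödinger bridges on graphs are exactly solvable. arXiv:2610.02195, 2026.

A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.

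J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023. arXiv:2309.16629.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

Y. Chen, T. Georgiou, M. Pavon, A. Tannenbaum. Robust transport over networks. IEEE Trans. Automatic Control, 2017.

K. Choromanski, D. Long, A. Parashar, D. Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.

T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.

J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. FOCS, 2020.

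M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.

M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. Amer. J. Math., 1987.

P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.

A. Farfan, M. Ghadiri, J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570, 2025.

G. Guex, I. Kivimäki, M. Saerens. Randomized optimal transport on a graph: framework and new distance measures. Network Science, 2019.

G. Huguet et al. Geodesic Sinkhorn for fast and accurate optimal transport on manifolds. MLSP, 2023.

J. F. C. Kingman. A convexity property of positive matrices. Quart. J. Math., 1961.

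S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.

C.-H. Liu, A. Sidford, T.-W. Tu. Near-optimal parallel M-matrix scaling. arXiv:2610.22302, 2026.

R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.

G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.

M. Scetbon, M. Cuturi. Linear time Sinkhorn divergences using positive features. NeurIPS, 2020.

J. Solomon et al. Convolutional Wasserstein distances: efficient optimal transportation on geometric domains. ACM Trans. Graphics, 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
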